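# Sharp Bahadur Representations for Distribution-Function-Based Quantiles in Growing Dimension

Claude

*Autonomous unpublished manuscript*

We study the Bahadur representation of the north–south quantiles of Chen and Welsh, computed from $n$ independent observations in $R^p$. We assume that the marginal distributions are continuous and that the probability of the quantile orthant is bounded away from zero. After an observable boundary correction, the probability content of the sample orthant has a remainder of order at most $p^{1/4}n^{-3/4}$ whenever $p=o(n)$. The order and its leading constant are attained. For densities on the unit cube whose logarithms are uniformly Lipschitz in each variable, and block probabilities of order $1/p$, the representation of the quantile vector holds in Euclidean norm if and only if $p=o(n)$. Its remainder then has exact order $p^{1/4}n^{-3/4}$. In fixed dimension, we give a necessary and sufficient condition for the representation and show that it holds at almost every level.

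*AMS subject classifications:* 62G30; 62H12; 62G20.

*Key words and phrases:* Bahadur representation; growing dimension; multivariate quantile; statistically equivalent blocks.

## 1. INTRODUCTION

Bahadur (1966) showed that a univariate sample quantile is an average of independent variables plus a small remainder. Kiefer (1967) found the order $n^{-3/4}$ of the remainder in probability, and Duttweiler (1973) evaluated its mean square. Ghosh (1971) obtained the remainder $o_p(n^{-1/2})$ assuming only a positive derivative at the quantile.

Chen and Welsh (2002) defined north–south (NS) quantiles by inverting the joint distribution function one variable at a time. Their main result, Theorem 3.2, is a representation in two dimensions with remainder $o_p(n^{-1/2})$, under smoothness and positivity conditions on densities. They also defined the quantiles in $R^p$, without asymptotic theory. Galvao and Montes-Rojas (2025) proved asymptotic normality, in fixed dimension, for a smoothed regression version of the sequential construction.

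In smooth problems of fixed dimension, the rate $n^{-3/4}$ is to be expected from the theory of M-estimators (Arcones and Mason, 1997). The effect of the dimension is harder to determine. The usual method bounds an empirical process uniformly near the parameter, as in He and Shao (2000). For directional quantiles, Ahidar-Coutrix (2026) obtained in this way a distribution-free bound on the probability scale of order $p^{3/4}n^{-3/4}$, up to logarithms, uniformly in directions and levels. Bücher and Pakzad (2024) treated margins of fixed size of the empirical copula process in high dimension. These results concern other statistics. A uniform bound would be similarly expensive for NS quantiles, because orthants have Vapnik–Chervonenkis dimension $p$.

We replace the uniform bound by an approximate isometry. For every law with continuous marginals, and orthant probability bounded away from zero, this gives the sharp bound $p^{1/4}n^{-3/4}$ for the corrected probability content throughout the range $p=o(n)$. Under a Lipschitz condition on the log density, it also gives a bound for each component of the quantile. We match that bound from below when the corresponding block has probability $O(1/p)$.

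Two of our tools are classical. One is the reduction of successively constructed regions to uniform order statistics, due to Wald (1943), Tukey (1947), and Fraser (1951). The other is the counting process martingale of survival analysis (Andersen *et al.*, 1993). The classical blocks discard each observation that determines a cut. The NS quantile retains it, which matters when $p$ is large.

Section 2 gives two comparison properties of the population quantiles. Section 3 treats the probability content in any dimension and the components in fixed dimension. The components in growing dimension are treated in Section 4, and examples follow in Section 5. Our bounds are for a given vector of levels, and we do not consider the version of the quantile with estimated axes.

## 2. MULTIVARIATE QUANTILE POINTS

Let $Y=(Y_1,\ldots,Y_p)'$ have law $P$ and distribution function $F$. *The marginal distribution functions are assumed continuous throughout.* Inequalities between vectors hold componentwise, and $\mathbf 1$ is the vector of ones. We write $|v|$ and $|v|_1$ for the Euclidean and $\ell_1$ norms of a vector, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

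### 2.1. *North–South Quantile Points*

For $x\in R^p$, put $A_{p+1}(x)=R^p$ and, for $1\le j\le p$,
$$A_j(x)=\{y:y_k\le x_k\text{ for all }k\ge j\},\qquad B_j(x)=A_{j+1}(x)\setminus A_j(x),\qquad b_j(x)=PB_j(x).$$
Let $\alpha_1,\ldots,\alpha_p$ be positive with sum less than one. Set $\tau_j=\alpha_1+\cdots+\alpha_j$, $\tau_{p+1}=1$, and $\beta_j=\tau_{j+1}-\tau_j$. We index the levels by the vector $\beta$ of *block probabilities*. It ranges over an open simplex, and $\sum_j\beta_j=1-\alpha_1$.

**DEFINITION 2.1** (Chen and Welsh, 2002). The *NS quantile point* $\xi=\xi(\beta)$ is given recursively by
$$\xi_j=\inf\{t:P(A_{j+1}(\xi)\cap\{y_j\le t\})\ge\tau_j\},\qquad j=p,\ldots,1.$$

By continuity, $b(\xi)=\beta$, $F(\xi)=\alpha_1$, and
$$\xi_j=\min\{t:P(A_{j+1}(\xi)\cap\{y_j>t\})\le\beta_j\}.\tag{2.1}$$

### 2.2. *Comparison of Quantile Points*

The equation $b(\xi)=\beta$ has the form of the market clearing equation for admission cutoffs (Azevedo and Leshno, 2016), where monotonicity of the following kind is familiar.

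**LEMMA 2.2.** *If $b(x)\le\beta$, then $\xi(\beta)\le x$. If $b(x)>\beta$, then $x\le\xi(\beta)$. In particular, $\xi(\cdot)$ is nonincreasing.*

*Proof.* Use downward induction on $j$. In the first case $A_{j+1}(\xi)\subset A_{j+1}(x)$, so the probability in (2.1) at $t=x_j$ is at most $b_j(x)\le\beta_j$. In the second case the inclusion is reversed, and this probability is at least $b_j(x)>\beta_j$. The last assertion follows from the first by taking $x$ to be a quantile point. ∎

**LEMMA 2.3.** *For all $x,z\in R^p$, we have $P(A_1(x)\triangle A_1(z))\le|b(x)-b(z)|_1$.*

*Proof.* Let $E_j=A_j(z)\setminus A_j(x)$. If $z_j\le x_j$, then $E_j\subset E_{j+1}$. Otherwise, with $G=A_{j+1}(x)\cap A_{j+1}(z)$, we have $A_j(x)\cap A_j(z)=G\setminus B_j(x)$. Therefore
$$PE_j\le PA_{j+1}(z)-b_j(z)-PG+b_j(x)=PE_{j+1}+b_j(x)-b_j(z).$$
Thus $PE_1\le\sum_j(b_j(x)-b_j(z))_+$. Interchange $x$ and $z$ and add. ∎

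## 3. SAMPLE QUANTILE POINTS

Let $X_i=(X_{i1},\ldots,X_{ip})'$, $1\le i\le n$, be independent with law $P$. Denote their empirical measure and distribution function by $P_n$ and $\hat F$.

**DEFINITION 3.1.** The *sample NS quantile point* $\hat\xi$ is obtained by using $P_n$ in Definition 2.1. The *boundary count* $\nu$ is the number of observations on the boundary of $A_1(\hat\xi)$.

Almost surely no coordinate has ties, so $1\le\nu\le p$.

### 3.1. *The Probability Content*

The purpose of $\hat\xi$ is to cut off an orthant of probability $\alpha_1$. Define $R$ by
$$F(\hat\xi)-\alpha_1=-\{\hat F(\xi)-\alpha_1\}-\frac{\nu}{n}+R,\tag{3.1}$$
and put $S=\sum_j\{\beta_j(1-\beta_j)\}^{1/2}$, so that $S\le p^{1/2}$.

**THEOREM 3.2.** *Let $\alpha_1\ge a>0$ and $p\le an/2$. There are constants $C,C'$, depending only on $a$, such that for every $P$ with continuous marginals,*
$$\Big|\,\|R\|_2-\big\{n^{-1}E\,P(A_1(\hat\xi)\triangle A_1(\xi))\big\}^{1/2}\Big|\le\frac{Cp^{1/2}}n\tag{3.2}$$
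*and*
$$\|R\|_2\le\Big(\frac2\pi\Big)^{1/4}S^{1/2}n^{-3/4}+\frac{Cp^{1/2}}n\le C'p^{1/4}n^{-3/4}.\tag{3.3}$$
*Along any sequence of dimensions and levels with $\alpha_1\ge a$ and $n\min_j\beta_j/\log n\to\infty$, there are laws for which*
$$\|R\|_2\sim(2/\pi)^{1/4}S^{1/2}n^{-3/4}\quad\text{and}\quad\Pr(\nu=p)\to1.$$

The inequalities are proved in the Appendix, and the extremal laws are constructed in Example 1. For $p=1$, the leading term is that of Duttweiler (1973).

Thus $R=o_p(n^{-1/2})$ whenever $p=o(n)$. If $\nu/n$ is omitted from (3.1), the same conclusion holds for $p=o(n^{1/2})$. For the extremal laws it holds only in that range.

### 3.2. *The Components in Fixed Dimension*

Let $Z_n$ be the vector with components $P_nB_j(\xi)-\beta_j$, and let $W=b(\hat\xi)$.

**THEOREM 3.3.** *Fix $p$, $\beta$, and a law $P$ with continuous marginals. For a $p\times p$ matrix $\Gamma$, the representation*
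$$\hat\xi-\xi=-\Gamma Z_n+o_p(n^{-1/2})\tag{3.4}$$
*holds if and only if*
$$\xi(\beta+v)=\xi(\beta)+\Gamma v+o(|v|),\qquad v\to0.\tag{3.5}$$
*For every such $P$, these statements hold for some $\Gamma$ at Lebesgue almost every $\beta$. If the error in (3.5) is $O(|v|^{3/2})$, then the remainder in (3.4) is $O_p(n^{-3/4})$.*

*Proof.* Apply Theorem 3.2 to each subvector $(Y_j,\ldots,Y_p)$, with levels $(\tau_j,\alpha_{j+1},\ldots,\alpha_p)$, and take differences. This gives
$$W-\beta=-Z_n+O_p(n^{-3/4}).$$
By Lemma 2.2, $\xi(W)\le\hat\xi\le\xi(W-n^{-1}\mathbf 1)$ with probability tending to one. The sufficiency of (3.5) and the last assertion follow.

Conversely, assume (3.4). Then $n^{1/2}(\hat\xi-\xi)=\Gamma T_n+o_p(1)$, where $T_n=n^{1/2}(W-\beta)$ has a nonsingular normal limit. Put
$$\phi_n(z)=n^{1/2}\{\xi(\beta+n^{-1/2}z)-\xi(\beta)\}.$$
For fixed $z$ and $\eta>0$, the event $z-\eta\mathbf 1<T_n<z$ has positive limiting probability. On this event, Lemma 2.2 gives $\phi_n(z)\le n^{1/2}(\hat\xi-\xi)$. Since $\phi_n$ is nonrandom and $\eta$ is arbitrary, $\limsup\phi_n(z)\le\Gamma z$. The event $z<T_n<z+\eta\mathbf 1$ similarly gives $\liminf\phi_n(z)\ge\Gamma z$. The $\phi_n$ are monotone and their limit is continuous, so the convergence is locally uniform. Taking $n=\lceil|v|^{-2}\rceil$ and $z=n^{1/2}v$ proves (3.5).

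Finally, a real function on $R^p$ which is monotone for the componentwise order is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Apply this to each $\xi_j$, composed with the projection onto an arbitrary closed box inside the simplex. ∎

**COROLLARY 3.4.** *In the setting of Theorem 3.3, suppose that $b$ is differentiable at $\xi$ with nonsingular Jacobian $J$. Then (3.4) holds with $\Gamma=J^{-1}$. If $b(\xi+v)=\beta+Jv+O(|v|^{3/2})$, the remainder is $O_p(n^{-3/4})$.*

*Proof.* Put $x^\pm=\xi+J^{-1}(v\pm h\mathbf 1)$. In the first case take $h=\eta|v|$ with $\eta>0$ arbitrary. In the second take $h=C|v|^{3/2}$ with $C$ large. For small $v\ne0$ we have $b(x^-)\le\beta+v<b(x^+)$, so $x^+\le\xi(\beta+v)\le x^-$. Now apply Theorem 3.3. ∎

For $p=2$, let $F_2$ and $\hat F_2$ be the second marginals of $F$ and $\hat F$. The two components of $-J^{-1}Z_n$ are
$$-\frac1{\partial_1F(\xi)}\Big[\hat F(\xi)-\alpha_1-\frac{\partial_2F(\xi)}{F_2'(\xi_2)}\{\hat F_2(\xi_2)-\tau_2\}\Big]\quad\text{and}\quad-\frac{\hat F_2(\xi_2)-\tau_2}{F_2'(\xi_2)}.$$
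These are the linear terms in Theorem 3.2 of Chen and Welsh (2002). The differentiability of $F$ enters their proof in their equation (7.3).

## 4. HIGHER DIMENSIONS

To treat the components when $p$ grows, we use the following condition.

**(H)** $P$ has a positive density $f$ on $[0,1]^p$, and $|\log f(x)-\log f(y)|\le K|x-y|_1$.

Under (H), the Jacobian $J$ of $b$ at $\xi$ exists and is nonsingular; see (A.6). Define the remainder vector $Q$ by
$$\hat\xi-\xi=-J^{-1}Z_n+Q.$$
No boundary correction is made here.

**THEOREM 4.1.** *Suppose that (H) holds and $\alpha_1\ge a>0$.*

(i) *If $p\le an/2$, then for every $j$, with $C=C(a,K)$,*
$$\|Q_j\|_2\le\frac Cn\Big[\{(1+n\beta_j)(1+p\beta_j)\}^{1/4}+1+p\beta_j\Big].$$

(ii) *For each $\eta>0$ there is $c=c(a,K,\eta)>0$ such that, for all $n$, $p$, and $j$,*
$$\Pr\Big\{|Q_j|\ge\frac cn(1+n\beta_j)^{1/4}\Big\}\ge1-\eta.$$

The Appendix contains the proof. When $\beta_j=O(1/p)$, the two bounds have the same order for every law satisfying (H).

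**COROLLARY 4.2.** *Let $p$, $P$, and $\beta$ depend on $n$. Suppose that (H) holds with fixed $K$, that $\alpha_1\ge a>0$, and that $p\max_j\beta_j$ is bounded.*

(i) *$n^{1/2}|Q|\to0$ in probability if and only if $p/n\to0$.*

(ii) *If $p\le an/2$ and $p\min_j\beta_j$ is bounded away from zero, then $p^{-1/4}n^{3/4}|Q|$ and its reciprocal are both bounded in probability.*

(iii) *If $j=j(n)$ satisfies $n\beta_j\to\infty$, then $n^{1/2}(\hat\xi_j-\xi_j)/\sigma_j$ is asymptotically standard normal. Here $\sigma_j^2$ is the $j$th diagonal entry of $J^{-1}(\operatorname{diag}\beta-\beta\beta')(J^{-1})'$.*

*Proof.* Put $w_j=(1+n\beta_j)^{1/2}$. For $p\le an/2$, Theorem 4.1(i) gives
$$E|Q|^2\le Cn^{-2}\sum_jw_j\le Cn^{-2}\{p(p+n)\}^{1/2}.$$
By Theorem 4.1(ii), $\sum_jw_jI(Q_j^2<c^2w_j/n^2)$ has mean at most $\eta\sum_jw_j$. Markov's inequality then gives
$$|Q|^2\ge\tfrac12c^2n^{-2}\sum_jw_j$$
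with probability at least $1-2\eta$. The sum is always at least $p$, and it is of order $(np)^{1/2}$ in case (ii). This proves (i) and (ii).

For (iii), $\sigma_j^2$ is the variance of $\sum_k(J^{-1})_{jk}I(Y\in B_k(\xi))$. This variable is uniformly bounded by (A.9). It equals $0$ on $A_1(\xi)$ and $1/J_{jj}$ on $B_j(\xi)$, so $\sigma_j^2\ge c\beta_j$ by (A.6). Lindeberg's theorem therefore applies to the linear term. The assumptions force $p=o(n)$, so $n^{1/2}\|Q_j\|_2/\sigma_j=O\{(n\beta_j)^{-1/4}\}\to0$. ∎

## 5. EXAMPLES

**EXAMPLE 1.** This example proves the last assertion of Theorem 3.2. Choose a type $j$ with probability $\beta_j/(1-\alpha_1)$. Given the type, let the coordinates be independent, with $Y_j$ uniform on $(1,2)$ and the others uniform on $(0,1)$.

For $x\in(1,2)^p$ the sets $\{y_j>x_j\}$ are disjoint up to null sets. Hence $\xi=(1+\alpha_1)\mathbf 1$, and equality holds in Lemma 2.3 on $(1,2)^p$.

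Suppose that $n\min_j\beta_j/\log n\to\infty$. By Chernoff's bound, outside an event of probability $o(n^{-1})$, each type $j$ occurs at least $n\beta_j+2$ times. In that case $\hat\xi\in(1,2)^p$ and each type supplies one boundary observation, so $\nu=p$. By (3.2) and Lemma A.1(iii),
$$\|R\|_2=(2/\pi)^{1/4}S^{1/2}n^{-3/4}+O(p^{1/2}/n).$$
The error term is negligible because $S\ge p(a\min_j\beta_j)^{1/2}$.

**EXAMPLE 2.** Condition (H) holds in every dimension for the Markov densities $f(x)\propto\exp\sum_{j<p}V_j(x_j,x_{j+1})$, provided the partial derivatives of the $V_j$ are bounded by $K/2$. It is also preserved, with the same $K$, under arbitrary mixtures, so it allows dependence through a common latent variable.

NS quantiles commute with continuous strictly increasing transformations of the coordinates. Theorem 4.1 therefore applies, on the copula scale, when the marginals are strictly increasing and the copula density satisfies (H). Gaussian copulas with nonzero correlations do not satisfy (H), but Theorems 3.2 and 3.3 apply to them.

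## APPENDIX

Except in Lemma A.3 and the proof of Theorem 4.1(ii), we assume that $p\le an/2$. We may then also assume that $an\ge18$, since the upper bounds are trivial for bounded $n$. Positive constants $c,C$ depend only on $a$ and, where (H) is used, on $K$. Put
$$r_j=\lceil n\tau_j\rceil,\qquad m_j=r_{j+1}-r_j,\qquad w_j=(1+n\beta_j)^{1/2},\qquad\Delta=|W-\beta|_1.$$
Then $|m_j-n\beta_j|<1$. The value $\hat\xi_j$ is the $(m_j+1)$th largest $j$th coordinate among the $r_{j+1}$ observations in $A_{j+1}(\hat\xi)$.

*A shrinking orthant.* Start with the open orthant whose thresholds all equal $+\infty$. In stage $j=p,\ldots,1$, lower the $j$th threshold continuously to $\hat\xi_j$. After stage 1, continue lowering the first threshold to $-\infty$. When an observation exits the open orthant, reveal its index and all its coordinates.

Let $H_j=\{y:y_k<\hat\xi_k,\ k\ge j\}$ be the orthant at the end of stage $j$, and let $\mathcal F_j$ be the information then available. Put $H_{p+1}=R^p$, $u_j=PH_j$, $D_j=H_{j+1}\setminus H_j$, and $D_0=H_1$.

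The observations on the boundary of $A_{j+1}(\hat\xi)$ are known when stage $j$ begins. The others in that set are revealed as the threshold reaches them. Thus each stage ends at a stopping time, and moving an unrevealed observation within the current orthant changes nothing in the past. Fubini's theorem gives the following property.

**(M)** At an exit or at the end of a stage, conditionally on the past, the unrevealed observations are independent with law $P(\cdot\mid H)$, where $H$ is the current orthant.

Let $\nu_j$ count the observations on the boundary of $A_j(\hat\xi)$, so that $\nu_{p+1}=0$ and $\nu_1=\nu$. Let $e_j$ count those on the boundary of $A_{j+1}(\hat\xi)$ with $X_{ij}\ge\hat\xi_j$. Then $\nu_j=\nu_{j+1}+1-e_j$, and for $1\le j\le p$,
$$\sum_ke_k\le p,\qquad n_j:=nP_nH_j=r_j-\nu_j\ge\frac{an}2,\qquad nP_nD_j=m_j+1-e_j,\qquad PD_j=W_j.\tag{A.1}$$
We also set $n_{p+1}=n$.

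**LEMMA A.1.** (i) *There is a variable $\kappa$, with $\|\kappa\|_8\le Cn^{-1/2}$, such that $|P_nH-PH|\le\kappa$ for every orthant $H$ in the construction. Moreover, $\|1/u_1\|_8\le C$ and $\Pr(u_1<a/4)\le2e^{-na^2/8}$.*

(ii) *$\|W_j-\beta_j\|_4\le C(w_j+\|e_j\|_4)/n$.*

(iii) *$\|\Delta\|_4\le C(p/n)^{1/2}$ and $|E\Delta-\{2/(\pi n)\}^{1/2}S|\le Cp/n$.*

*Proof.* Let $U_i$ be the probability of the orthant at the $i$th exit, with $U_0=1$. Consider a time as in (M), at which the orthant has probability $u$ and contains $l$ observations. Until the next exit, the orthant follows a path determined by the past, along which its probability decreases continuously towards zero. By (M), its probability at the next exit is distributed as the largest of $l$ uniform variables on $(0,u)$. Iterating, the remaining $U_i$ are conditionally distributed as the decreasing order statistics of such a sample.

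In particular, $U_1>\cdots>U_n$ are uniform order statistics. Let $\kappa$ be their Kolmogorov distance from the uniform law. An orthant containing $n-i$ observations has probability between $U_{i+1}$ and $U_i$, where $U_{n+1}=0$. Hence $|P_nH-PH|\le\kappa$, and in particular $u_1\ge a/2-\kappa$. We have $\Pr(\kappa>t)\le2e^{-2nt^2}$ (Massart, 1990). Also, $u_1\ge U_{n-k+1}$ for $k=\lceil an/2\rceil\ge9$, and
$$EU_{n-k+1}^{-8}=\prod_{l=1}^8\frac{n+1-l}{k-l}\le C.$$
This proves (i).

Let $\sigma$ be the index of the first exit after stage $j$ begins. It is a stopping time for the sequence of exits, and $\sigma+m_j\le n$. Write
$$W_j=V_j+s_j-s_j',\qquad V_j=U_\sigma-U_{\sigma+m_j},\quad s_j=u_{j+1}-U_\sigma,\quad s_j'=u_j-U_{\sigma+m_j}.$$
Given $\mathcal F_{j+1}$, the ratio $s_j/u_{j+1}$ is $\mathrm{Beta}(1,n_{j+1})$. By the end of stage $j$ there have been $\sigma+m_j-e_j$ exits. If $e_j=0$, the stage ends at an exit and $s_j'=0$. Otherwise, given $\mathcal F_j$, the ratio $s_j'/u_j$ is $\mathrm{Beta}(e_j,n_j+1-e_j)$. Consequently
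$$s_j,s_j'\ge0,\qquad\|s_j\|_4\le C/n,\qquad\|s_j'\|_q\le C\|e_j\|_q/n\quad(q=1,4).\tag{A.2}$$

Write $x^{(q)}=x(x+1)\cdots(x+q-1)$ for a positive integer $q$. The conditional laws above show that $U_i^q/(n-i+1)^{(q)}$ is a martingale. By optional stopping,
$$EV_j^q=m_j^{(q)}\,E\frac{U_\sigma^q}{(n-\sigma+1)^{(q)}}=\frac{m_j^{(q)}}{(n+1)^{(q)}}.$$
Thus $V_j$ is $\mathrm{Beta}(m_j,n+1-m_j)$, or zero if $m_j=0$. It follows that $\|V_j-\beta_j\|_4\le Cw_j/n$, which with (A.2) proves (ii).

Next,
$$\Delta=2\sum_j(W_j-\beta_j)_++u_1-\alpha_1\le2\sum_j(|V_j-\beta_j|+s_j)+\kappa,$$
because $P_nH_1\le\alpha_1$. Since $\sum_jw_j\le\{p(p+n)\}^{1/2}$, the first part of (iii) follows.

The mean absolute deviation of a $\mathrm{Beta}(k,l)$ variable is
$$\frac{2k^kl^l}{B(k,l)(k+l)^{k+l+1}}=\Big\{\frac{2kl}{\pi(k+l)^3}\Big\}^{1/2}\{1+O(k^{-1}+l^{-1})\},$$
by Stirling's formula. Hence, uniformly in $j$ and including the case $m_j=0$,
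$$E|V_j-\beta_j|=\{2\beta_j(1-\beta_j)/(\pi n)\}^{1/2}+O(1/n).$$
Sum over $j$ and use (A.2) with $\sum_je_j\le p$. ∎

The next lemma is the approximate isometry. In it, $Pg$ denotes integration of the random function $g$ with the sample held fixed.

**LEMMA A.2.** *Let $g=\sum_{j=0}^pg_jI_{D_j}$, where the $g_j$ are nonrandom measurable functions with $|g_j|\le1$. Put $\gamma=\|P|g|\|_4$. Then*
$$\Big|\,\|(P_n-P)g\|_2-(n^{-1}EPg^2)^{1/2}\Big|\le C(n^{-1/2}\gamma+n^{-1}).$$

*Proof.* For $y\in D_j$ with $j\ge1$, let $H(y)=H_{j+1}\cap\{z:z_j<y_j\}$. For $y\in D_0$, let $H(y)=H_1$. Put $\rho(y)=P_nH(y)/PH(y)$. By Lemma A.1(i),
$$\sup_y|\rho(y)-1|\le\varepsilon:=\kappa/u_1,\qquad\|\varepsilon\|_4\le Cn^{-1/2}.$$
Define
$$M_j=\sum_{X_i\in D_j}g_j(X_i)-n\int_{D_j}g_j\rho\,dP,\qquad M=\sum_{j=0}^pM_j.$$

Fix $j\ge1$ and condition on $\mathcal F_{j+1}$. For an observation in $H_{j+1}$, consider the process $g_j(X_i)I(X_{ij}\ge t)$ as $t$ decreases. By (M), it has the continuous compensator
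$$\int_{H_{j+1}\cap\{y_j\ge t\}}g_j(y)\,\frac{I(X_{ij}<y_j)}{P(H_{j+1}\cap\{z_j<y_j\})}\,P(dy).$$
This is the usual hazard formula for a single marked jump. The compensated process has predictable variation given by the same expression with $g_j^2$ in place of $g_j$. Different observations have no common jumps. Summing over $i$ and stopping at $t=\hat\xi_j$, we obtain
$$E(M_j\mid\mathcal F_{j+1})=0,\qquad EM_j^2=nE\int_{D_j}g^2\rho\,dP.$$

Given $\mathcal F_1$, the variable $M_0$ is a centered sum of $n_1$ independent terms. Its conditional variance is
$$n\int_{D_0}g^2\rho\,dP-n_1u_1^{-2}\Big(\int_{D_0}g\,dP\Big)^2.$$
Since $M_j$ is $\mathcal F_j$-measurable for $j\ge1$, the variables $M_0,\ldots,M_p$ are orthogonal. Therefore
$$|EM^2-nEPg^2|\le nE(\varepsilon P|g|)+nE(P|g|/u_1)^2\le C(n^{1/2}\gamma+n\gamma^2)\le C(1+n^{1/2}\gamma)^2.$$
Finally, $n(P_n-P)g-M=n\int g(\rho-1)\,dP$ has $L^2$ norm at most $Cn^{1/2}\gamma$. The result follows from $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$. ∎

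*Proof of Theorem 3.2.* Let $g=I_{A_1(\xi)}-I_{H_1}$, which has the form required by Lemma A.2. By (3.1) and (A.1),
$$R=(P_n-P)g+(r_1/n-\alpha_1),\qquad0\le r_1/n-\alpha_1<1/n.$$
Lemma 2.3 gives $Pg^2=P|g|=P(A_1(\hat\xi)\triangle A_1(\xi))\le\Delta$. By Lemma A.1(iii), $\gamma\le C(p/n)^{1/2}$, so Lemma A.2 yields (3.2). The evaluation of $E\Delta$ in Lemma A.1(iii) then yields (3.3). ∎

*Proof of Theorem 4.1(i).* We begin with deterministic estimates. Let $L=e^K$, and let $f_j(t\mid Y)$ be the conditional density of $Y_j$ given the other coordinates. By (H), the ratio of its values at any two points is at most $L$. It therefore lies in $[1/L,L]$, and it is $KL$-Lipschitz in $t$. For an interval $T\subset[0,1]$ and a set $G$ determined by the other coordinates,
$$L^{-1}|T|\,PG\le P(G\cap\{y_j\in T\})\le L|T|\,PG.\tag{A.3}$$
In particular,
$$c\beta_j\le1-\xi_j\le C\beta_j,\qquad\xi_j\ge c.\tag{A.4}$$

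For any vector $v$, put $\lambda_j(v)=|v_j|+\beta_j|v|_1$. Note that $\sum_j\lambda_j(v)\le2|v|_1$. Let $x=\xi+v\in[0,1]^p$. A point of $B_j(x)\triangle B_j(\xi)$ either has $y_j$ between $x_j$ and $\xi_j$, or has $y_j>\xi_j$ and $y_k$ between $x_k$ and $\xi_k$ for some $k>j$. Hence
$$P(B_j(x)\triangle B_j(\xi))\le C|v_j|+C\beta_j\sum_{k>j}|v_k|\le C\lambda_j(v).\tag{A.5}$$
The same bound holds for the sets $B_{jk}$, $k>j$, obtained from $B_j$ by deleting the constraint on $y_k$.

The derivatives $\partial_kb_j$ vanish for $k<j$, while
$$\partial_jb_j(x)=-E\{I_{A_{j+1}(x)}(Y)f_j(x_j\mid Y)\},\qquad\partial_kb_j(x)=E\{I_{B_{jk}(x)}(Y)f_k(x_k\mid Y)\}\quad(k>j).$$
Thus $J$ is triangular, with
$$c\le-J_{jj}\le C,\qquad0\le J_{jk}\le C\beta_j\quad(k>j).\tag{A.6}$$
By (A.3)–(A.5), we also have $|\partial_jb_j(x)-J_{jj}|\le C|v|_1$ and $|\partial_kb_j(x)-J_{jk}|\le C\lambda_j(v)$ for $k>j$. Integrating along the segment from $\xi$ to $x$, we find that $N(v)=b(\xi+v)-\beta-Jv$ satisfies
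$$|N_j(v)|\le C\lambda_j(v)|v|_1.\tag{A.7}$$

Suppose that two vectors satisfy
$$|v_j|\le C|z_j|+C\beta_j\sum_{k>j}|v_k|\qquad(1\le j\le p).\tag{A.8}$$
Downward iteration gives $|v|_1\le C|z|_1\prod_j(1+C\beta_j)\le Ce^C|z|_1$, and hence $\lambda_j(v)\le C'\lambda_j(z)$. By (A.6), this applies to $z=Jv$ for every $v$, so
$$|(J^{-1})_{jk}|\le C\{I(j=k)+\beta_j\}.\tag{A.9}$$
Inequality (A.8) also holds for $v=x-\xi$ and $z=b(x)-\beta$, provided $F(x)\ge a/4$. Indeed, let $x^*$ be $x$ with $x_j$ replaced by $\xi_j$. Then $|b_j(x)-b_j(x^*)|\ge a|v_j|/(4L)$ by (A.3), whereas $|b_j(x^*)-\beta_j|\le C\beta_j\sum_{k>j}|v_k|$ by (A.5).

We next bound $e_j$. Put $\theta_j=1+p\beta_j$. Let $\mathcal G_j$ be generated by all $X_{ik}$ with $k\ne j$. It determines which observations lie in $H_{j+1}$ and which lie on its boundary. Given $\mathcal G_j$, the $X_{ij}$ are independent with densities in $[1/L,L]$.

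Let $\zeta$ be the $(m_j+1)$th largest $j$th coordinate among the $n_{j+1}$ observations in $H_{j+1}$. Then $\zeta\le\hat\xi_j$. Conditionally, $1-\zeta$ is stochastically at most $L$ times the $(m_j+1)$th smallest of $n_{j+1}$ uniform variables, so $\|1-\zeta\|_4\le C(m_j+1)/n$. Now $e_j$ is at most the number of boundary observations with $X_{ij}\ge\zeta$. Given $\mathcal G_j$ and $\zeta$, this number is a sum of independent indicators with total mean at most $Lp(1-\zeta)$. Therefore
$$\|e_j\|_4\le C(1+p\|1-\zeta\|_4)\le C\theta_j.\tag{A.10}$$

Put $\delta=\hat\xi-\xi$. On $\{u_1\ge a/4\}$, (A.8) holds with $v=\delta$ and $z=W-\beta$. The complement has exponentially small probability, and $|\delta|_1\le p\le n$ always. Lemma A.1 and (A.10) now give
$$\big\||\delta|_1\big\|_4\le C\Big(\frac pn\Big)^{1/2},\qquad\|\lambda_j(\delta)\|_4\le C\Big\{\frac{w_j+\theta_j}n+\beta_j\Big(\frac pn\Big)^{1/2}\Big\}\le\frac{C\theta_j^{1/2}w_j}n.\tag{A.11}$$

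Let $d_k=P_nD_k-\beta_k$, so that $|d_k|\le(2+e_k)/n$ and $|d|_1\le3p/n$. We have the two identities
$$W-\beta=J\delta+N(\delta),\qquad W_k-\beta_k=-Z_{nk}+(P_n-P)(I_{B_k(\xi)}-I_{D_k})+d_k.$$
With $g=\sum_{k=1}^p(J^{-1})_{jk}(I_{B_k(\xi)}-I_{D_k})$, they imply
$$Q_j=(P_n-P)g+(J^{-1}d)_j-(J^{-1}N(\delta))_j.\tag{A.12}$$

By (A.9), a constant multiple of $g$ satisfies the conditions of Lemma A.2. By (A.5) and (A.9), $P|g|\le C\lambda_j(\delta)$. Since $\gamma=\|P|g|\|_4$ is bounded, Lemma A.2 and (A.11) yield
$$\|(P_n-P)g\|_2\le C(\gamma/n)^{1/2}+C/n\le C\theta_j^{1/4}w_j^{1/2}/n.$$
The second term of (A.12) is at most $C\lambda_j(d)$ in absolute value, so its $L^2$ norm is at most $C\theta_j/n$. By (A.7) and (A.9), the third is at most $C\lambda_j(\delta)|\delta|_1$. Its $L^2$ norm is also at most $C\theta_j/n$, by (A.11) and the inequality $w_j^2p/n\le\theta_j$. ∎

For the lower bound, recall that a sum $T$ of independent indicators satisfies
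$$\max_i\Pr(T=i)\le C(1+\operatorname{var}T)^{-1/2}.\tag{A.13}$$
This follows by Fourier inversion from $|Ee^{\mathrm itT}|\le\exp\{-2\sin^2(t/2)\operatorname{var}T\}$.

**LEMMA A.3.** *Suppose that $l$ independent variables on an interval of length $h$ have densities between $1/(Lh)$ and $L/h$. The order statistic which is $k$th from the top and $k'$th from the bottom has density at most $C(L)\,l\,h^{-1}\min(k,k')^{-1/2}$.*

*Proof.* The density at $t$ is at most $(L/h)\sum_i\Pr(T_i=k-1)$, where $T_i$ counts the variables other than the $i$th which exceed $t$. Put $\mu=\min(ET_i,\,l-1-ET_i)$. Either all the exceedance probabilities or all their complements are at least $1/(2L)$. Hence $\mu/(2L)\le\operatorname{var}T_i\le\mu$.

Let $s=\min(k,k')-1$. If $\mu\ge s/2$, apply (A.13). Otherwise $|ET_i-(k-1)|\ge s/2$, and Chebyshev's inequality gives $\Pr(T_i=k-1)\le2/s$. ∎

*Proof of Theorem 4.1(ii).* Here $n$ and $p$ are arbitrary; (A.3) and (A.4) remain valid. Let $T$ count the observations in $A_{j+1}(\hat\xi)$ with $X_{ij}>\xi_j$. Given $\mathcal G_j$, it is a sum of $r_{j+1}\ge an$ independent indicators. Its conditional mean is at most $Ln(1-\xi_j)$, and its conditional variance is at least $cn\beta_j$.

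For $0<t<1$, at most $4tw_j$ integers lie at distance less than $tw_j$ from $m_j+\frac12$. By (A.13) and Markov's inequality, the event
$$\Omega_t=\big\{|T-m_j-\tfrac12|\ge tw_j,\ \ T\le Ln(1-\xi_j)/t\big\}$$
has probability at least $1-Ct$.

Now condition on $\mathcal G_j$ and on all the indicators $I(X_{ij}>\xi_j)$. This fixes $Z_n$ and $T$. The $X_{ij}$ remain independent, and each satisfies the density condition of Lemma A.3 on $[0,\xi_j]$ or on $(\xi_j,1]$.

If $T>m_j$, then $\hat\xi_j$ is an order statistic of $T$ variables on $(\xi_j,1]$, with $k=m_j+1$ and $k'=T-m_j$. If $T\le m_j$, it is an order statistic of $r_{j+1}-T$ variables on $[0,\xi_j]$, with $k=m_j+1-T$ and $k'=r_j$.

We have $m_j+1\ge w_j^2/2$ and $r_j\ge an$. In both cases, therefore, $\min(k,k')\ge ctw_j$ and $l/h\le Cn/t$ on $\Omega_t$. On this event the conditional density of $\hat\xi_j$, and hence that of $Q_j$, is at most $Ct^{-3/2}nw_j^{-1/2}$. It follows that, for every $s>0$,
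$$\Pr\{|Q_j|<sw_j^{1/2}/n\}\le Ct+Cst^{-3/2}.$$
Choose $t$ and then $s$ so that each term is at most $\eta/2$. ∎
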